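# Empirical Likelihood Ratio Test with Distribution Function Constraints in Non-stationary Noise: The Exact Cost of Look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood ratio test of Liu and Tewfik decides whether a distribution function lies in a given band. The band is meant to accommodate non-stationary noise, but the test was analyzed for i.i.d. data. We ask whether a threshold calibrated for the worst i.i.d. noise stays valid when an adversary changes the noise distribution, within the band, at every sample. We answer this asymptotically for continuous bands whose width is bounded below. In the worst i.i.d. case, minus twice the log likelihood ratio is asymptotically normal with mean $(K+1)\log n$ and variance $3(K+1)\log n$, where $K$ is an integer determined by the band. The worst case over all causal noise processes has the same limit. If the adversary sees $\gamma n/\log n$ samples ahead, the limit moves by exactly $K\sqrt{128\gamma/(27\pi(K+1))}$ standard deviations. Hence the i.i.d. calibration survives if and only if the look-ahead is $o(n/\log n)$.

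## I. Introduction

This paper studies the false alarm probability of a robust detector in non-stationary noise. Liu and Tewfik [1] replaced the moment constraints of Owen's empirical likelihood [2] by upper and lower bounds on the cumulative distribution function (CDF). Following them, we call the resulting test the ELRDF. Their radio measurements indicate that the noise distribution drifts over time, and they use the band to absorb the drift. Their analysis, however, assumes independent samples from one member of the band.

It is not evident that an i.i.d. calibration carries over. The ELRDF fits one weight per observation, so it responds to fluctuations at every scale. As we show, its worst i.i.d. inputs have CDFs with flat steps, and the statistic measures the shortage of samples near the level of each step. An adversary who watches the noise could try to move the steps to levels where samples happen to be scarce. We determine how much this can achieve.

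### A. Our contribution

We obtain three results. The first is the worst-case limit law for i.i.d. noise, together with explicit distributions that attain it. This gives a threshold for any prescribed asymptotic false alarm probability.

The second is that this threshold has the same asymptotic size over all processes whose conditional CDFs, given the past, lie in the band. No mixing, slow drift or bound on the number of changes is needed, and the detector is unchanged.

The third is the exact loss when the adversary can anticipate the noise. The critical look-ahead has order $n/\log n$, and we find the limiting false alarm probability throughout this range.

### B. Related work

The theory in [1] concerns error exponents for i.i.d. data. Thresholds for the robust Kolmogorov-Smirnov test are studied in [3].

Robustness to varying contamination goes back to Huber [4]. Brandão, Harrow, Lee and Peres [5] showed that, on a finite alphabet, adaptive choice from convex hypotheses does not change the optimal error exponent. Saha and Ramdas [6] construct test supermartingales that are valid under adaptive contamination. Mineiro and Howard [7] construct CDF confidence bands under non-stationarity. These results concern exponents or procedures designed for dependence. They do not give the size of an unmodified likelihood ratio test.

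The closest question is the comparison of adversaries who see the sample with those who do not. Blanc and Valiant [8] make the two equivalent by running the algorithm on a random subsample of a polynomially larger sample. Canonne et al. [9] separate them in Gaussian mean testing. Here the whole sample is used, and we resolve the transition as the adversary's foresight grows.

Our tools have several sources. The normalization by $\log n$ and $\sqrt{3\log n}$ is that of Groeneboom and Pyke [10] for convex minorants of the uniform empirical CDF. Lemma 2 below is a version of their result, derived from Groeneboom's theorem [11]. Parts 1 and 2 of Lemma 1 use the familiar optimality conditions of a taut string [12]. Comparing a log-correlated Gaussian field with a tree is also standard; see [13]. The new ingredients are part 3 of Lemma 1 and part 1 of Lemma 3.

Section II states the main theorem, and Section III gives the lemmas behind it. Section IV treats two competing tests, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

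## II. Detection Problem with Non-stationary Noise

### A. Problem formulation

Let $F_l\le F_u$ be fixed continuous CDFs, and let $\mathcal F$ be the set of CDFs between them. We assume that for some $\delta>0$,

$$F_u(x)-F_l(x)\ge\delta\quad\text{whenever }F_l(x)>0\text{ and }F_u(x)<1. \tag{1}$$

For ordered observations $X_{(1)}\le\dots\le X_{(n)}$, the negative log likelihood ratio of [1] is

$$T_n=\min\Big\{-\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^nw_i=1,\ F_l(X_{(i)})\le\sum_{j\le i}w_j\le F_u(X_{(i)})\text{ for }i<n\Big\}. \tag{2}$$

We call $X_1,\dots,X_n$ a *null process with look-ahead $d$* if there are a filtration $(\mathcal G_i)$ and uniform variables $U_i$ on $(0,1)$ such that:

- $U_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$;
- $X_i$ is $\mathcal G_{\min(i+d,n)}$-measurable;
- $F_l(X_i)\le U_i\le F_u(X_i)$.

The $U_i$ represent the underlying noise, and the adversary chooses $X_i$ after seeing it up to time $i+d$. Sorting gives

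$$F_l(X_{(i)})\le U_{(i)}\le F_u(X_{(i)}), \tag{3}$$

so (2) is almost surely feasible.

The case $d=0$ includes every process whose conditional CDFs $F_i(x)=P(X_i\le x\mid X_1,\dots,X_{i-1})$ lie in $\mathcal F$. Indeed, one can draw $U_i$ uniformly from $[F_i(X_i-),F_i(X_i)]$ using independent randomness [14].

### B. Least favorable distributions

Call an interval $(a,b)$, with $-\infty\le a<b\le\infty$, *forced* if $F_u(a)<F_l(b)$. Every member of $\mathcal F$ gives such an interval positive probability. Let

$$K=\text{the largest number of disjoint forced intervals}.$$

The whole line is forced, so $K\ge1$. At points $x$ separating consecutive disjoint forced intervals, the intervals $[F_l(x),F_u(x)]$ are disjoint and have length at least $\delta$. Hence $K\le1+1/\delta$.

By continuity we can fix forced intervals $(a_k,b_k)$ with

$$-\infty=a_1<b_1<a_2<\dots<a_K<b_K=\infty.$$

Put $G_k=(F_u(a_k),F_l(b_k))$. For levels $\theta_k\in G_k$, define the *staircase*

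$$F_\theta(x)=\begin{cases}\operatorname{median}\{F_l(x),\theta_k,F_u(x)\},&x\in(a_k,b_k),\\ (1-\lambda_k(x))F_l(x)+\lambda_k(x)F_u(x),&x\in[b_k,a_{k+1}],\end{cases}$$

where $\lambda_k$ increases linearly from 0 to 1. This is a continuous member of $\mathcal F$. It follows the upper boundary, crosses the band horizontally at level $\theta_k$, follows the lower boundary, and climbs back for the next step.

### C. Asymptotic false alarm probability

For $z\in\mathbb R$, let the test reject when

$$2T_n>(K+1)\log n+z\sqrt{3(K+1)\log n}. \tag{4}$$

Let $P_F(n,d,z)$ be the supremum of the probability of (4) over all null processes with look-ahead $d$. Write $\Phi$ for the standard normal CDF.

**Theorem 1.** *Assume (1) and fix $z\in\mathbb R$.*

1. *For i.i.d. observations from any fixed staircase $F_\theta$, the probability of (4) tends to $1-\Phi(z)$.*
2. *If $d_n\log n/n\to\gamma\in[0,\infty]$, then*

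$$P_F(n,d_n,z)\longrightarrow 1-\Phi\left(z-K\sqrt{\frac{128\,\gamma}{27\pi(K+1)}}\right),$$

*where the limit is 1 for $\gamma=\infty$.*

Thus an i.i.d. staircase is asymptotically least favorable among all causal null processes. Passing to subsequences shows that $P_F(n,d_n,z)\to1-\Phi(z)$ if and only if $d_n=o(n/\log n)$. Appendix A contains the proof.

## III. Structure of the Test Statistic

Below, "w.h.p." means with probability tending to one, and $\|\cdot\|$ is the Lebesgue $L^2$ norm.

### A. The optimal weights

For the minimizer in (2), put $s_i=n(w_1+\dots+w_i)$ and $s_0=0$. Define $g=1-1/(nw_i)$ on $(s_{i-1},s_i]$. Then

$$\int_0^n g=0,\qquad T_n=\int_0^n\psi(g),\qquad\psi(x)=x+(1-x)\log(1-x).$$

A maximal interval on which $g$ is constant is a *peak* if all neighboring values are lower, and a *trough* if all are higher. Put

$$N(u)=\#\{j:nU_j\le u\},\qquad D(u)=u-N(u).$$

The increment $D(J)$ over an interval $J$ is the expected count minus the observed count. We call it the *deficit* of $J$.

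**Lemma 1.** *There are points $x_1<\dots<x_K$, depending only on the band, such that the following hold almost surely.*

1. *If $J$ is a peak or a component of $\{g>y\}$, then $D(J)\ge\int_Jg$. The reverse inequality holds for troughs and components of $\{g<y\}$.*
2. *A trough touching neither 0 nor $n$ has length at least $\delta n$.*
3. *The peaks can be assigned distinct indices in $\{1,\dots,K\}$ with the following property. For any $n_0\le n$, let*

$$N_0(u)=\#\{j\le n_0:nU_j\le u\},\qquad q_k=\#\{j\le n_0:X_j\le x_k\}.$$

*A peak $J=(s,s']$ with height $y$ and index $k$ satisfies*

$$(N_0(s)-q_k)_++(q_k-N_0(s'))_+\le D(J)-y|J|. \tag{5}$$

Inequality (5) is what limits the adversary. The $k$th peak must lie near the $q_k$th smallest of $nU_1,\dots,nU_{n_0}$, whatever is done after time $n_0$. A vanishing initial fraction of the sample therefore fixes the possible locations of the peaks.

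### B. The contribution of one step

Set $\varepsilon=(\log n)^{-6}$ and $L=\varepsilon^{-2}$. For a path $W$, write

$$Q_W(\varphi)=\int\varphi\,dW-\tfrac12\|\varphi\|^2.$$

All integrands below have bounded variation, so the integrals are defined pathwise.

A *right arm* at $\tau$ of length $t$ is a nonincreasing function from $(\tau,\tau+t]$ to $[0,\varepsilon]$, extended by zero. A *left arm* is its mirror image about $\tau$. Let $A_W^+(\tau,t)$ and $A_W^-(\tau,t)$ be the maxima of $Q_W$ over right and left arms. For continuous $W$, integration over level sets shows that the maxima exist, with

$$A_W^+(\tau,t)=\int_0^\varepsilon\max_{0\le u\le t}\{W(\tau+u)-W(\tau)-yu\}\,dy.$$

In the next two lemmas, $t$ is any deterministic sequence in $[\sqrt n,n]$.

**Lemma 2.** *Let $W$ be a standard Brownian motion and $A(t)=A_W^+(0,t)$. For each $n$ there is a unit-rate compound Poisson process $S$ with $\chi_1^2$ jumps, not depending on $t$, such that*

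$$2A(t)=S\big(\tfrac12\log(t/L)\big)+O_P(1).$$

Now let $B_0,B_1$ be independent two-sided standard Brownian motions. Let $f=O(1/\log n)$ and

$$B=\sqrt f\,B_0+\sqrt{1-f}\,B_1.$$

Here $B_0$ represents the part of the sample that the adversary sees before the peaks are fixed. With $\kappa(u)=\max(u,L)^{-1/2}$, define

$$V^+(\tau,t)=\int_\tau^{\tau+t}\kappa(u-\tau)\,dB_0(u),\qquad V^-(\tau,t)=\int_{\tau-t}^{\tau}\kappa(\tau-u)\,dB_0(u),$$

and $V=V^++V^-$. Finally, put $\mu=4/(3\sqrt{2\pi})$.

**Lemma 3.**

1. *If $\tau$ is a random integer in $[0,n]$ and $B_1$ is independent of $(\tau,B_0)$, then*
$$A_B^\pm(\tau,t)=A_{B_1}^\pm(\tau,t)+\mu\sqrt f\,V^\pm(\tau,t)+o_P(\sqrt{\log n}).$$
2. *W.h.p., $V$, $V^+$ and $V^-$ are at most $2\log n$ at every integer $\tau\in[0,n]$.*
3. *For a deterministic interval $I$ of length $t$, $\max_{\tau\in I\cap\mathbb Z}V(\tau,t)\ge(2-o_P(1))\log t$.*

These lemmas explain the constants in Theorem 1. There are two arms at each step and one at each end of $[0,n]$. Each contributes to $2T_n$ an asymptotically normal term with mean $\frac12\log n$ and variance $\frac32\log n$. With $f\sim\gamma/\log n$, the best placement of a step adds $4\mu\sqrt{\gamma\log n}$.

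## IV. Other Robust Goodness-of-fit Tests

The two competitors considered in [1] are valid for every look-ahead when used with their classical critical values.

Let $F_e$ and $\hat U$ be the empirical CDFs of the $X_i$ and the $U_i$. Then

$$\hat U(F_l(x)-)\le F_e(x)\le\hat U(F_u(x)).$$

Clipping $F_e$ to the band therefore moves it by at most $\sup_v|\hat U(v)-v|$. So the robust Kolmogorov-Smirnov statistic is bounded by the ordinary statistic of the $U_i$. Likewise, by (3), the vector $(U_{(i)})$ is feasible in the minimization defining the robust Cramér-von Mises statistic.

The same substitution in (2) gives Moran's log-spacings statistic with the last two spacings merged. This grows like Euler's constant times $n$ [15], so it says nothing about a threshold of order $\log n$.

## V. Examples

**Example 1 (Drifting noise).** Suppose that a hidden state selects the noise CDF from $\mathcal F$ at each time. The state may have long memory and may react to earlier observations. Since $\mathcal F$ is convex, the conditional CDF given the observed past also lies in $\mathcal F$. By Theorem 1, the test (4) with $z=\Phi^{-1}(1-\alpha)$ has asymptotic false alarm probability at most $\alpha$, uniformly over all such dynamics. $\square$

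**Example 2 (Bounded interference).** Let $X_i=Z_i+J_i$ with $|J_i|\le a$. The $Z_i$ are i.i.d. with a continuous CDF $F_0$ that is strictly increasing on its support $[-b,b]$. Take

$$F_l(x)=F_0(x-a),\qquad F_u(x)=F_0(x+a),\qquad U_i=F_0(Z_i).$$

Condition (1) holds. Points separating consecutive forced intervals must lie in $(a-b,b-a)$ and be more than $2a$ apart, and any such points will do. Hence $K=\lceil b/a\rceil$. Look-ahead $d$ allows $J_i$ to depend on $Z_1,\dots,Z_{i+d}$.

For $b=3a$, the test of nominal level 0.05 rejects when $2T_n>4\log n+1.645\sqrt{12\log n}$. Its limiting worst-case false alarm probabilities are as follows. $\square$

| $\gamma$ | 0 | 1/4 | 1 | 4 |
|---|---|---|---|---|
| $\lim P_F$ | 0.05 | 0.23 | 0.58 | 0.98 |

## VI. Conclusion

For bands satisfying (1), calibrating the ELRDF against an i.i.d. staircase protects it asymptotically against all causal non-stationarity within the band. The protection persists for look-ahead $o(n/\log n)$, and Theorem 1 gives the exact loss beyond that.

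The result is a limit theorem on a logarithmic scale and gives no guarantee at small sample sizes. It does not cover bands that narrow to zero in unbounded tails, or contamination bands whose boundaries are not proper CDFs.

## Appendix A: Proof of Theorem 1

Since $P_F$ is nondecreasing in $d$, it suffices to treat $\gamma<\infty$.

### Brownian approximation

We split the $U_i$ into a first block $U_1,\dots,U_{n_1}$ and the rest, and put $f=n_1/n$. The value of $n_1$ is chosen below.

The Komlós-Major-Tusnády theorem [16] couples the centered counting function of $m$ uniform variables with $\sqrt m$ times a Brownian bridge, with uniform error $O_P(\log(m+1))$. Apply it to each block, using independent auxiliary randomness. We obtain $B_0,B_1,B$ as in Section III, with

$$\sup_{0\le u\le n}\big|D(u)-B(u)+uB(n)/n\big|=O_P(\log n).$$

The path $B_0$ depends on the data only through the first block, and $B_1$ is independent of $(\mathcal G_{n_1},B_0)$. Integration by parts gives

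$$Q_D(\varphi)=Q_B(\varphi)+O_P(1) \tag{6}$$

for every random $\varphi$ on $[0,n]$ with $|\varphi|\le\varepsilon$, a bounded number of monotone pieces, and $\int|\varphi|=O_P(\sqrt n)$.

Let $\tau=(\tau_1,\dots,\tau_K)$ be random points with $B_1$ independent of $(\tau,B_0)$. Put

$$\Sigma(t)=A_{-B}^+(0,t)+A_{-B}^-(n,t)+\sum_{k=1}^K\big[A_{B_1}^-(\tau_k,t)+A_{B_1}^+(\tau_k,t)\big].$$

For $t<n/2$, let $E(t)$ be the event that $0,\tau_1,\dots,\tau_K,n$ are pairwise more than $2t$ apart. The first two terms of $\Sigma(t)$ are independent copies of $A(t)$. On $E(t)$, so are the other $2K$ terms, conditionally on $(\tau,B_0)$ and the increments of $B_1$ within $[0,t]$ and $[n-t,n]$. Hence

$$P\big(E(t),\ \Sigma(t)>x\big)\le P\big(\Sigma'(t)>x\big), \tag{7}$$

where $\Sigma'(t)$ is a sum of $2K+2$ independent copies of $A(t)$. Equality holds if $E(t)$ is certain. Since $S(x)$ has mean $x$ and variance $3x$, Lemma 2 gives, for $\log t\sim\log n$,

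$$\frac{2\Sigma'(t)-(K+1)\log t}{\sqrt{3(K+1)\log n}}\Rightarrow N(0,1). \tag{8}$$

### Upper bound

Take any sequence of null processes with look-ahead $d_n$. Put $n_0=\lceil n/\log^2n\rceil$ and $n_1=n_0+d_n$, so that $f\log n\to\gamma$. Let $\tau_k$ be the $q_k$th smallest of $nU_1,\dots,nU_{n_0}$, rounded up to an integer, with $\tau_k=0$ if $q_k=0$. These points are $\mathcal G_{n_1}$-measurable.

*Step 1: Location of the peaks.* By Chernoff's bound, the deficit of a binomial count with mean $m$ exceeds $x\sqrt m$ with probability at most $e^{-x^2/2}$. Rounding the endpoints of an interval inward to integers lowers its deficit by at most 2. A union bound gives, w.h.p.,

$$D(J)\le3\sqrt{|J|\log n}+2\quad\text{for all intervals }J\subset[0,n]. \tag{9}$$

For $0<y<1$, the right side of (5) is then at most $2+9\log n/(4y)$. Also, w.h.p., all spacings of $nU_1,\dots,nU_{n_0}$ in $[0,n]$ are at most $2\log^3n$. Thus every peak $J$ with height $y>0$ and index $k$ satisfies

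$$\operatorname{dist}(\tau_k,J)\le\frac{9\log^4n}{y}. \tag{10}$$

*Step 2: Large positive values of $g$.* Let $y\ge\varepsilon$, and let $J$ be a component of $\{g>y\}$. Each component contains a peak, so there are at most $K$ of them. Lemma 1 and (9) give $|J|\le10y^{-2}\log n$. By (10), all of $J$ lies within $\log^{14}n$ of some $\tau_k$.

In these windows we can improve (9). The deficit of the first block is, w.h.p., at most $3\sqrt{f|J|\log n}+2$ on all intervals, and $f\log n$ is bounded. The second block is independent of the windows, which contain $O(\log^{28}n)$ intervals with integer endpoints. Its deficit on intervals in the windows is therefore, w.h.p., at most $8\sqrt{|J|\log\log n}+2$.

Since $y|J|\le D(J)$, we obtain $|J|\le Cy^{-2}\log\log n$ for a constant $C$. Hence

$$\int_{\{g>\varepsilon\}}[\psi(g)-\psi(\varepsilon)]=\int_\varepsilon^1\log\frac1{1-y}\,|\{g>y\}|\,dy=O_P((\log\log n)^2). \tag{11}$$

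*Step 3: Negative values of $g$.* Put $\Delta=\sup_J|D(J)|=O_P(\sqrt n)$ and $y_n=\log\log n/\sqrt n$. By Lemma 1,

$$\int|g|=2\int g_+\le2K\Delta. \tag{12}$$

An interior trough has length at least $\delta n$, so w.h.p. $|g|<y_n$ on all interior troughs. This has two consequences:

- Each component of $\{g>y_n\}$ contains exactly one peak, and $g$ is unimodal on it.
- Each component of $\{g<-y_n\}$ touches 0 or $n$, and $-g$ is nonincreasing away from that end.

Consider the left end; the right end is symmetric. A component $(0,s]$ of $\{g<-y\}$ has $N(s)\ge(1+y)s$. Thus $s\le\ell(y)$, where

$$\ell(y)=\sup\{u\in[0,n]:N(u)\ge(1+y)u\}.$$

The process $N(u)/u$ is a reverse martingale with mean 1. Doob's inequality gives $\ell(\log n)=0$ w.h.p. Applied to exponentials of this martingale, it gives $P(\ell(y)>s)\le e^{-s\psi(-y)}$. Hence $E\ell(y)\le1/\psi(-y)$, and

$$E\int_\varepsilon^{\log n}\log(1+y)\,\ell(y)\,dy\le\log\frac{\psi(-\log n)}{\psi(-\varepsilon)}=O(\log\log n).$$

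It follows that

$$\int_{\{g<-\varepsilon\}}[\psi(g)-\psi(-\varepsilon)]=O_P(\log\log n). \tag{13}$$

*Step 4: Reduction to arms.* Let $\tilde g$ be $g$ clipped to $[-\varepsilon,\varepsilon]$ and set to zero where $|g|\le y_n$. For $|x|<1$ we have $\psi(x)\le\frac12x^2(1+|x|)$. So (11) and (13) yield

$$T_n\le\tfrac12(1+\varepsilon)\|\tilde g\|^2+O_P((\log\log n)^2).$$

Integrating part 1 of Lemma 1 over the level sets of $\tilde g$ gives $\int\tilde g\,dD\ge\int\tilde gg\ge\|\tilde g\|^2$. By (6) and (12),

$$\tfrac12\|\tilde g\|^2\le Q_D(\tilde g)=Q_B(\tilde g)+O_P(1).$$

The functional $Q_B$ is additive over the positive and negative pieces of $\tilde g$ described in Step 3. The negative pieces are negatives of arms at 0 and $n$.

Consider a positive piece with maximum $y\le\varepsilon$ whose peak has index $k$. Raise it to the value $y$ between that peak and $\tau_k$. The result is the sum of a left and a right arm at $\tau_k$. The added function is monotone and bounded by $y$, and by (10) it lives on an interval of length at most $r=9\log^4n/y$.

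W.h.p., $|B(J)|\le C\sqrt{\max(|J|,1)\log n}$ for all intervals $J\subset[0,n]$. The change in $Q_B$ is therefore at most

$$Cy\sqrt{r\log n}+y^2r=O\big(\sqrt\varepsilon\log^{5/2}n+\varepsilon\log^4n\big)=o(1).$$

Let $\mathcal K$ be the set of indices of the positive pieces. We have shown that

$$\frac{T_n}{1+\varepsilon}\le A_{-B}^+(0,n)+A_{-B}^-(n,n)+\sum_{k\in\mathcal K}\big[A_B^-(\tau_k,\tau_k)+A_B^+(\tau_k,n-\tau_k)\big]+o_P(\sqrt{\log n}). \tag{14}$$

Distinct peaks are separated by an interior trough. By (10) with $y>y_n$, the points $\tau_k$ with $k\in\mathcal K$ are w.h.p. at least $\delta n/2$ apart.

*Step 5: The limit.* Let $t=n\exp(-\log^{2/3}n)$. The quantities $A^\pm$ are nonnegative and nondecreasing in the length. By Lemmas 2 and 3, each arm in (14) contributes at most $\frac14\log n+O_P(\sqrt{\log n})$. In particular, the factor $1+\varepsilon$ can be dropped.

Off $E(t)$, w.h.p. either $\mathcal K$ omits an index or some arm in (14) has length at most $2t$. In both cases the same lemmas give

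$$2T_n\le(K+1)\log n-\tfrac12\log^{2/3}n+O_P(\sqrt{\log n}).$$

So the probability of rejection off $E(t)$ tends to zero.

On $E(t)$, include all indices in (14) and increase all lengths to $n$. Lemma 3 gives

$$2T_n\le2\Sigma(n)+4K\mu\sqrt{\gamma\log n}+o_P(\sqrt{\log n}).$$

Lemma 2 gives $2\Sigma(n)=2\Sigma(t)+(K+1)\log(n/t)+O_P(\log^{1/3}n)$. By (7) and (8),

$$\limsup_n P_F(n,d_n,z)\le1-\Phi\left(z-\frac{4K\mu\sqrt\gamma}{\sqrt{3(K+1)}}\right). \tag{15}$$

Since $16\mu^2/3=128/(27\pi)$, this is the claimed value.

### Lower bound

Now take $n_1=d_n$ and $t=n/\log n$. Put the auxiliary randomness used to construct $B_0$ into $\mathcal G_0$. Let $\tau_k$ maximize $V(\cdot,t)$ over the integers in an interval of length $t$ centered in $nG_k$. Set

$$\theta_k=\tau_k/n,\qquad X_i=F_\theta^{-1}(U_i).$$

Since $\theta$ is $\mathcal G_{d_n}$-measurable, this is a null process with look-ahead $d_n$. For large $n$, the event $E(t)$ is certain.

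Let $\varphi$ be the sum of the optimal left and right arms for $B$ at the $\tau_k$, minus the optimal inward arms for $-B$ at 0 and $n$. All these arms have length $t$. Set $\varphi(0)=\varphi(n)=-\varepsilon$ and $\varphi(\tau_k)=\varepsilon$.

By concavity, an optimal arm has squared norm at most twice its value. Lemmas 2 and 3 then give $\|\varphi\|^2=O_P(\log n)$, so $\int|\varphi|=O_P(\sqrt n)$ and (6) applies.

We claim that, almost surely,

$$\varphi(v)\le\varphi(nU_i)\quad\text{for all }v\in[nF_l(X_i),nF_u(X_i)]. \tag{16}$$

If $X_i\in[b_k,a_{k+1}]$, then $\varphi$ vanishes on this interval. If $X_i\in(a_k,b_k)$ and $U_i<\theta_k$, then $U_i=F_u(X_i)$. The interval then lies in $[nF_l(a_k),\tau_k)$, where $\varphi$ is nondecreasing. The case $U_i>\theta_k$ is symmetric, and $U_i=\theta_k$ has probability zero. This proves (16).

Apply the inequality $-\log x\ge1-c-xe^{-c}$ with $x=s_i-s_{i-1}$ and $c=\sup_{[s_{i-1},s_i]}\varphi$, and sum over $i$. The total variation of $\varphi$ is $O(\varepsilon)$, so

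$$T_n\ge\int_0^n(1-e^{-\varphi})-\sum_{i=1}^n\varphi(s_i)-O(\varepsilon).$$

By (2) and (16), the last sum is at most $\int\varphi\,dN+2\varepsilon$. A Taylor expansion gives

$$T_n\ge Q_D(\varphi)-\varepsilon\|\varphi\|^2-O(\varepsilon).$$

By (6) and parts 1 and 3 of Lemma 3,

$$2T_n\ge2\Sigma(t)+4K\mu\sqrt{\gamma\log n}-o_P(\sqrt{\log n}).$$

Equality holds in (7), so (8) gives a lower bound matching (15). This proves part 2.

For part 1, repeat the lower bound with $n_1=0$ and the deterministic points $\tau_k=n\theta_k$. Then $B=B_1$, and Lemma 3 is not needed. The matching upper bound is (15) with $\gamma=0$. $\square$

## Appendix B: Proof of Lemma 1

The derivative of the objective in (2) with respect to $s_i$ is $g(s_i)-g(s_i+)$. Optimality, (3) and the distinctness of the $U_j$ give the following:

- If $g$ jumps up at $s_i$, then $s_i=nF_u(X_{(i)})$ and $N(s_i)\ge i$.
- If $g$ jumps down at $s_i$, then $s_i=nF_l(X_{(i)})$ and $N(s_i)\le i$.

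Also $N(s_0)=0$ and $N(s_n)=n$.

1) For $J=(s_i,s_j]$ we have $\int_J(1-g)=j-i$. Therefore

$$D(J)-\int_Jg=(N(s_i)-i)+(j-N(s_j)). \tag{17}$$

In each case of part 1, both terms have the required sign.

2) An interior trough $(s_i,s_j]$ has $s_i=nF_l(X_{(i)})>0$ and $nF_u(X_{(i)})\le nF_u(X_{(j)})=s_j<n$. Apply (1) at $X_{(i)}$.

3) We first find $K$ points that meet every forced interval. By continuity, each forced interval contains a compact interval with forced interior. A finite family of such compact intervals has at most $K$ disjoint members. It is therefore met by $K$ points: repeatedly choose the smallest right endpoint and discard the intervals containing it. Compactness of $[-\infty,\infty]^K$ gives $K$ points meeting the whole family. They are finite and distinct because $K$ disjoint forced intervals exist. Call them $x_1<\dots<x_K$.

For a peak $(s_i,s_j]$, put $a=X_{(i)}$ and $b=X_{(j)}$, except that $a=-\infty$ if $i=0$ and $b=\infty$ if $j=n$. Then $nF_u(a)=s_i<s_j=nF_l(b)$. So $(a,b)$ is forced and contains some $x_k$, and we assign this $k$ to the peak. Different peaks give disjoint intervals $(a,b)$, hence different indices.

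The $i$ smallest observations are below $x_k$ and have $nU\le s_i$. At least $(N_0(s_i)-q_k)_+$ of the first $n_0$ observations exceed $x_k$ and also have $nU\le s_i$. Hence

$$N(s_i)-i\ge(N_0(s_i)-q_k)_+.$$

If $j<n$, the $n-j+1$ largest observations exceed $x_k$ and have $nU\ge s_j$, with at most one equality. At least $(q_k-N_0(s_j))_+$ further observations are at most $x_k$ and have $nU>s_j$. Hence

$$j-N(s_j)\ge(q_k-N_0(s_j))_+.$$

This also holds for $j=n$, when both sides vanish. Adding the two bounds and using (17) proves (5). $\square$

## Appendix C: Proof of Lemma 2

Let $\hat W$ be the least concave majorant of $W$ on $[0,\infty)$. Let $p$ be its left derivative, and let $\sigma(y)$ be the length of $\{p>y\}$. Denote the slopes and lengths of its linear pieces by $y_i$ and $l_i$.

Groeneboom's theorem [11] states that the pairs $(y_i,l_i)$ form a Poisson process on $(0,\infty)^2$ with intensity $l^{-1/2}\Phi'(y\sqrt l)\,dy\,dl$. Equivalently, the $\log y_i$ form a unit-rate Poisson process with independent $\chi_1^2$ marks $y_i^2l_i$.

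Put $\varphi^\circ=\min(p,\varepsilon)$ on $(0,t]$. For any right arm $\varphi$ at 0, integration over level sets gives $\int\varphi\,dW\le\int\varphi p$. Since $W=\hat W$ at each $\sigma(y)$, the gap for $\varphi=\varphi^\circ$ is at most $p(t)(\hat W(t)-W(t))$. By Brownian scaling, the law of this bound does not depend on $t$.

At each point, $\varphi^\circ$ maximizes $xp-x^2/2$ over $x\in[0,\varepsilon]$. Thus, uniformly over arms,

$$Q_W(\varphi)\le Q_W(\varphi^\circ)-\tfrac12\|\varphi-\varphi^\circ\|^2+O_P(1). \tag{18}$$

In particular $A(t)=Q_W(\varphi^\circ)+O_P(1)$.

The functions $\varphi^\circ$ and $p\mathbf 1_{(L,t]}$ agree beyond $\max(L,\sigma(\varepsilon))$. Scaling by $L=\varepsilon^{-2}$ therefore gives

$$\|\varphi^\circ-p\mathbf 1_{(L,t]}\|=O_P(1),\qquad2Q_W(\varphi^\circ)=\int_L^tp^2+O_P(1). \tag{19}$$

Finally, the signed integral of $p^2$ from $u$ to $\sigma(u^{-1/2})$ is finite, and its law does not depend on $u$. Hence

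$$\int_L^tp^2=\sum_{t^{-1/2}<y_i\le\varepsilon}y_i^2l_i+O_P(1).$$

The lemma follows with $S(x)=\sum_{\varepsilon e^{-x}<y_i\le\varepsilon}y_i^2l_i$. $\square$

## Appendix D: Proof of Lemma 3

1) We treat right arms; left arms are symmetric. Put $W_i(u)=B_i(\tau+u)-B_i(\tau)$ for $i=0,1$. Then $W_1$ is a Brownian motion independent of $W_0$. The path $W_0$ need not be Brownian, because $\tau$ may depend on $B_0$.

*Smoothing $W_0$.* Fix $\eta>0$. We claim that w.h.p. there is a function $h$, determined by $W_0$, such that $\|h\|^2\le C_\eta\log n$ and

$$\Big|\int\varphi\,dW_0-\int\varphi h\Big|\le\eta(1+\|\varphi\|)\sqrt{\log n} \tag{20}$$

for every right arm $\varphi$ at 0 of length at most $n$. It suffices to prove this for each deterministic $\tau$ with failure probability $O(n^{-2})$.

Let $I_0=(0,L]$ and $I_j=(2^{j-1}L,2^jL]$ for $1\le j\le\log_2n$. Divide each $I_j$ into $M$ equal parts. Let $H$ interpolate $W_0$ linearly on this grid, and put $h=H'$. Then $\|h\|^2$ is chi-squared with at most $M(1+\log_2n)$ degrees of freedom. This gives the bound on $\|h\|$ for fixed $M$.

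The variables $\omega_j=|I_j|^{-1/2}\sup_{I_j}|W_0-H|$ are i.i.d. The tail bound for a Brownian bridge gives $P(\omega_j>x)\le2Me^{-2Mx^2}$. Choose $M$ so large that $E\exp(6\omega_j^2/\eta^2)\le2$. By Markov's inequality,

$$P\Big(\sum_j\omega_j^2>\tfrac12\eta^2\log n\Big)\le2n^{-2}.$$

Since $\varphi$ is nonincreasing and $L\varepsilon^2=1$,

$$\Big|\int_{I_j}\varphi\,d(W_0-H)\Big|\le\omega_j|I_j|^{1/2}\sup_{I_j}\varphi,\qquad\sum_j|I_j|\sup_{I_j}\varphi^2\le1+2\|\varphi\|^2.$$

The Cauchy-Schwarz inequality now gives (20).

*Averaging over $W_1$.* Define $p$, $\sigma$ and $\varphi^\circ$ for $W_1$ as in Appendix C. By scaling, $Y_u=\sqrt u\,p(u)$ has the law of $\sqrt{\sigma(1)}$. The Poisson description gives

$$Ee^{-\lambda\sigma(1)}=\exp\Big\{-\int_1^\infty\Big(\frac1y-\frac1{\sqrt{y^2+2\lambda}}\Big)dy\Big\}=\frac2{1+\sqrt{1+2\lambda}}.$$

So $Y_u$ has density $4[\Phi'(y)-y(1-\Phi(y))]$ on $y>0$. Its mean is $\mu$ and its variance is finite.

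Brownian rescaling is the time shift of a stationary Ornstein-Uhlenbeck process, which is mixing. Thus $\operatorname{Cov}(Y_u,Y_v)=c(\log(v/u))$ for a bounded function $c$ that vanishes at $\pm\infty$. Given $h$, the integral $\int_L^tph$ has mean $\mu\int_L^t\kappa h$. By Cauchy-Schwarz, its variance is at most

$$\|h\|^2\Big(\int_L^t\!\!\int_L^tc(\log(v/u))^2\,\frac{du\,dv}{uv}\Big)^{1/2}=\|h\|^2\,o(\log n).$$

Together with (19) and $\int_0^L\kappa^2=1$, this gives

$$\int\varphi^\circ h=\mu\int_0^t\kappa h+o_P(\log n).$$

*Conclusion.* The function $\kappa\mathbf 1_{(0,t]}$ is itself an arm. Both it and $\varphi^\circ$ have squared norm at most $\log n$ w.h.p. Apply (20) to $\kappa\mathbf 1_{(0,t]}$ and to an arbitrary arm $\varphi$ of length $t$. Since $f\log n$ is bounded, we obtain, uniformly in $\varphi$,

$$\sqrt f\,\Big|\int\varphi\,dW_0-\mu V^+(\tau,t)\Big|\le C'_\eta\|\varphi-\varphi^\circ\|+C\eta\sqrt{\log n}+o_P(\sqrt{\log n}), \tag{21}$$

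where $C$ does not depend on $\eta$.

The quantity $A_B^+(\tau,t)$ is the maximum over such arms of

$$\sqrt{1-f}\,Q_{W_1}(\varphi)+\sqrt f\int\varphi\,dW_0-\tfrac12\big(1-\sqrt{1-f}\big)\|\varphi\|^2.$$

For the upper bound, use (18) and (21). The negative quadratic term in (18) absorbs $C'_\eta\|\varphi-\varphi^\circ\|$ at a bounded cost. For the lower bound, take $\varphi=\varphi^\circ$, and note that $fQ_{W_1}(\varphi^\circ)$ and $f\|\varphi^\circ\|^2$ are $O_P(1)$. Both bounds agree with the asserted expansion up to $C\eta\sqrt{\log n}+o_P(\sqrt{\log n})$. Since $\eta$ is arbitrary, part 1 follows.

2) Each variable is centered Gaussian with variance at most $2(1+\log(t/L))\le2\log n$. The union bound $3(n+1)(1-\Phi(\sqrt{2\log n}))$ tends to zero.

3) Suppose that $r=|\tau-\tau'|\in[2L,t]$. At distance $v\in[L,r/2]$ from either point, one kernel equals $v^{-1/2}$ and the other is at most $(r/2)^{-1/2}$. Integrating over these four intervals gives

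$$E\big(V(\tau,t)-V(\tau',t)\big)^2\ge4\log\frac r{2L}-16. \tag{22}$$

Fix an integer $b\ge2$ and put $\Lambda=\lceil2e^4L\rceil$. Let $m$ be the largest integer with $\Lambda(2b)^{m+1}\le t-1$, so that $m\sim\log t/\log(2b)$. With $\tau_0$ the first integer in $I$, consider the points

$$\tau(\mathbf e)=\tau_0+\Lambda\sum_{i=1}^me_i(2b)^i\in I,\qquad e_i\in\{0,2,\dots,2b-2\}.$$

If $i$ is the largest index at which $\mathbf e$ and $\mathbf e'$ differ, the two points are at least $\Lambda(2b)^i$ apart. The right side of (22) is then at least $4i\log b$.

This equals the variance of the corresponding increment of the tree field

$$Z(\mathbf e)=\sum_{j=1}^m\xi_j(e_j,\dots,e_m),$$

where all the $\xi$ variables are independent $N(0,2\log b)$. By the Sudakov-Fernique inequality [17], $E\max V\ge E\max Z$. Choosing $e_m,e_{m-1},\dots,e_1$ greedily gives

$$E\max Z\ge m\sqrt{2\log b}\;M_b,$$

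where $M_b\sim\sqrt{2\log b}$ is the expected maximum of $b$ independent standard normal variables. Letting $n\to\infty$ and then $b\to\infty$ yields $E\max V\ge(2-o(1))\log t$. By Borell's concentration inequality [17], $\max V$ differs from its mean by $O_P(\sqrt{\log n})$. $\square$

## References

[1] Y. Liu and A. Tewfik, "Empirical likelihood ratio test with distribution function constraints," arXiv:1605.00157.

[2] A. B. Owen, *Empirical Likelihood*. Chapman & Hall/CRC, 2001.

[3] J. Unnikrishnan, S. Meyn, and V. V. Veeravalli, "On thresholds for robust goodness-of-fit tests," in *Proc. IEEE Information Theory Workshop*, 2010.

[4] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, pp. 1753–1758, 1965.

[5] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

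[6] A. Saha and A. Ramdas, "Huber-robust likelihood ratio tests for composite nulls and alternatives," arXiv:2408.14015.

[7] P. Mineiro and S. R. Howard, "Time-uniform confidence bands for the CDF under nonstationarity," arXiv:2302.14248.

[8] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," arXiv:2410.13548.

[9] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," in *Proc. IEEE FOCS*, 2023.

[10] P. Groeneboom and R. Pyke, "Asymptotic normality of statistics based on the convex minorants of empirical distribution functions," *Ann. Probab.*, vol. 11, pp. 328–345, 1983.

[11] P. Groeneboom, "The concave majorant of Brownian motion," *Ann. Probab.*, vol. 11, pp. 1016–1027, 1983.

[12] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, pp. 1–65, 2001.

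[13] E. Bolthausen, J.-D. Deuschel, and G. Giacomin, "Entropic repulsion and the maximum of the two-dimensional harmonic crystal," *Ann. Probab.*, vol. 29, pp. 1670–1692, 2001.

[14] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *J. Statist. Plann. Inference*, vol. 139, pp. 3921–3927, 2009.

[15] D. A. Darling, "On a class of problems related to the random division of an interval," *Ann. Math. Statist.*, vol. 24, pp. 239–253, 1953.

[16] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, vol. 32, pp. 111–131, 1975.

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007, ch. 2.
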